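# The Correlation Order of Complete Rotation-Invariant Descriptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rotation-invariant models for point clouds, atomic environments and spherical signals expand their input in spherical harmonics up to a degree $L$, then contract products of at most $\nu$ coefficients. We determine, up to a constant factor, the smallest correlation order $\nu$ at which the contraction loses nothing but the orientation: it lies between $2L-1$ and $4400L$. The upper bound holds for every input and for any number of points or channels. General invariant-theoretic arguments give $O(L^3)$. We deduce matching bounds for the universality of invariant kernels, for the degree of complete polynomial descriptors of point clouds, and for the worst-case noise exponent of orbit recovery.

## 1 Introduction

A large family of models for three-dimensional data begins with the same two operations. The input is first expanded in spherical harmonics of degree at most $L$. Products of at most $\nu$ coefficients are then averaged over rotations. The power spectrum and bispectrum [6], the atomic cluster expansion [12], the layers of MACE [7] and Clebsch–Gordan networks [19] are built in this way. The first operation discards fine angular detail by design. The second is meant to discard only the orientation. If it discards more, then no subsequent nonlinearity can recover what was lost.

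How large must $\nu$ be for this never to happen? For generic inputs, order three is often enough [3, 14, 15, 18]. Special configurations behave differently. Orders two and three fail on them [23], and the failure also affects nearby inputs [21]. No fixed order works for all signals at all resolutions, so the question is how the required order grows with $L$. The same quantity controls the worst-case sample complexity of estimating a signal from noisy, randomly rotated copies [3].

For rotations of the plane the answer is linear in $L$ [4]. For rotations of space, the best bound that we know how to obtain from existing results is cubic (see Section 6). We show that the answer is linear in space as well. The cubic bound comes from the degree of an orbit, which is a three-dimensional variety. Our proof replaces the orbit by a curve of degree $O(L)$ whose equations can be read from the correlations.

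Our contributions are the following.

- We prove that order $\Theta(L)$ is necessary and sufficient to separate all band-limited signals, under $SO(3)$ and under $O(3)$. This is also the threshold for universality of the associated invariant kernels.
- For weighted clouds of $n$ points, we show that the threshold is $\Theta(\min(n,L))$.
- We show that complete polynomial descriptors of $n$ unlabeled points in $\mathbb R^3$ need degree $\Theta(n^2)$, and that this degree suffices.
- We show that the worst-case sample complexity of distinguishing two orbits at noise level $\sigma$ is $\sigma^{\Theta(L)}$.

Complete proofs are given in the appendix.

## 2 Basic Notions

**Signal Space.** Let $G$ be $SO(3)$ or $O(3)$, with Haar probability measure $dg$. Let $\mathcal H_l$ be the space of real homogeneous harmonic polynomials of degree $l$ on $\mathbb R^3$. A *signal space of band limit* $L\ge1$ is a finite-dimensional real orthogonal representation $V$ of $G$ which decomposes under $SO(3)$ as
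$$V=\bigoplus_\alpha \mathcal H_{l_\alpha},\qquad l_\alpha\le L .$$
Each degree may occur any number of times. We write $v=(v_\alpha)_\alpha$ and call the $v_\alpha$ the *components* of $v$. This setting covers band-limited functions on the sphere and on $SO(3)$, volumes with finitely many radial shells, and the feature spaces of equivariant networks.

**Weighted Clouds.** A weighted cloud consists of points $x_1,\dots,x_n\in S^2$ and real weights $\lambda_{ic}$, where $c$ ranges over finitely many channels. Its signal has coordinates
$$A_{clm}=\sum_{i=1}^n\lambda_{ic}\,Y_l^m(x_i),\qquad |m|\le l\le L, \tag{1}$$
where the $Y_l^m$ are the spherical harmonics. In atomistic models, $x_i$ is the direction of the $i$-th neighbor of an atom, and $\lambda_{ic}$ is a function of its distance and species.

**Correlations.** The *correlations of order at most* $\nu$ are the $G$-invariant real polynomials on $V$ of degree at most $\nu$. We write $v\sim_\nu\tilde v$ when all of them take the same value at $v$ and at $\tilde v$. Equivalently,
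$$\int_G (gv)^{\otimes k}\,dg=\int_G (g\tilde v)^{\otimes k}\,dg\qquad\text{for all }k\le\nu .$$
Orders two and three give the power spectrum and the bispectrum. In the atomistic literature, $\nu+1$ is called the body order.

**Definition 2.1 (Separating Order).** The separating order $\nu_G(L)$ is the least $\nu$ such that, in every signal space of band limit $L$, the relation $v\sim_\nu\tilde v$ implies $\tilde v\in Gv$.

## 3 Correlation Order and Invariant Kernels

Our main result determines the growth of the separating order.

**Theorem 3.1.** *For every $L\ge1$,*
$$\nu_{SO(3)}(L)\le 2200\,L\qquad\text{and}\qquad \nu_{O(3)}(L)\le 4400\,L .$$
*For $L\ge4$ and both groups, $\nu_G(L)\ge 2L-1$.*

The upper bounds make no assumption of genericity, nonvanishing coefficients or absence of symmetry. We have not optimized the constants.

**Example.** Place a regular $(L-1)$-gon and a regular $L$-gon on the equator, with one channel and unit weights. Turning one polygon relative to the other changes the orbit of the signal (1). It changes no correlation of order less than $2L-1$. The lower bound is therefore attained by $2L-1$ identical atoms.

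**Universality.** Consider the kernel
$$K_\nu(v,\tilde v)=\int_G\big(1+\langle v,g\tilde v\rangle\big)^\nu\,dg ,$$
an inhomogeneous version of the SOAP kernel [6]. On clouds, the functions in its reproducing kernel Hilbert space (RKHS) are sums of interactions among at most $\nu$ points. Applying a nonlinearity creates interactions of all orders. Whether this gives a universal model depends on $\nu$.

**Corollary 3.2.** *Let $\Omega$ be a compact $G$-stable subset of a signal space of band limit $L$. If $\nu\ge4400L$, then:*

1. *every continuous invariant function on $\Omega$ is a continuous function of the correlations of order at most $\nu$;*
2. *the RKHS of $\exp(K_\nu)$ is uniformly dense in the continuous invariant functions on $\Omega$.*

*If $L\ge4$ and $\nu<2L-1$, both statements fail on the unit ball of $\bigoplus_{l\le L}\mathcal H_l$.*

## 4 Signature Analysis of Band-Limited Signals

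We now describe the three steps behind the upper bound. In this section $G=SO(3)$. The first step removes the dependence on the number of components.

**Proposition 4.1.** *Suppose that for every set of at most six indices $\alpha$, some rotation takes $v_\alpha$ to $\tilde v_\alpha$ for all $\alpha$ in the set. Then some rotation takes $v$ to $\tilde v$.*

We call a signal *reduced* if it has between one and six components, all nonzero and of positive degree. It will be enough to treat reduced signals.

A component $v_\alpha$ can be identified with a polynomial $F_\alpha(z)$ of degree at most $m_\alpha=2l_\alpha$ in one complex variable. Rotations then act by Möbius substitutions. Let $f$ be a product of some of the $F_\alpha$, and let $m$ be the sum of the corresponding $m_\alpha$. Define
$$\eta=\frac{f'}{mf},\quad Q=\eta'+\eta^2,\quad T=Q'+4\eta Q,\quad S=T'+6\eta T,\quad \omega_\alpha=\frac{F_\alpha'}{m_\alpha F_\alpha}-\eta . \tag{2}$$
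The *signature* of $v$ is the rational map $s=(J,M,(I_\alpha)_\alpha)$, where
$$J=\frac{T^2}{Q^3},\qquad M=\frac{S}{Q^2},\qquad I_\alpha=\frac{\omega_\alpha T}{Q^2}. \tag{3}$$
The pair $(J,M)$ is, up to normalization, the classical signature of a single binary form [22].

After clearing denominators, $s$ has bounded degree in $v$ and degree $O(L)$ in $z$. Its image is therefore a curve defined by equations of degree $O(L)$. The squared norm of each equation is a correlation of order $O(L)$. Two signals with the same correlations thus trace the same curve, and this nearly aligns them.

**Proposition 4.2.** *If $v$ is reduced and $v\sim_{1296L}\tilde v$, then there are a rotation $\rho$ and signs $\varepsilon_\alpha\in\{\pm1\}$ such that $\tilde v_\alpha=\varepsilon_\alpha\,\rho v_\alpha$ for all $\alpha$.*

The signature is built from logarithmic derivatives, so it cannot detect the signs. To recover them, we turn a product of components into a rational function on the signature curve. This function may have degree of order $L^2$ in $z$. A dimension count shows that it nevertheless has degree $O(L)$ in the coordinates of the curve.

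**Proposition 4.3.** *Let $v$ be reduced and let $\tilde v=(\varepsilon_\alpha v_\alpha)_\alpha$ with $\varepsilon_\alpha\in\{\pm1\}$. If $v\sim_{2160L+12}\tilde v$, then $\tilde v$ is a rotation of $v$.*

## 5 Point Clouds and Orbit Recovery

**Clouds of Bounded Size.** Define $\nu_G(n,L)$ as in Definition 2.1, with $v$ and $\tilde v$ restricted to the signals (1) of weighted clouds with at most $n$ points. The number of channels remains arbitrary.

**Theorem 5.1.** *If $\min(n,L)\ge8$, then*
$$\tfrac12\min(n,L)-1\le\nu_G(n,L)\le4400\min(n,L).$$
*When $L\le n$, the lower bound already holds with one channel and unit weights.*

Polynomial models are also truncated by their total degree in the atomic coordinates [13]. Let $\Delta(n)$ be the least degree such that the polynomials on $(\mathbb R^3)^n$ of at most that degree, invariant under $O(3)$ and under permutations of the points, distinguish all inequivalent configurations.

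**Theorem 5.2.** *For $n\ge7$, we have $\tfrac12n(n-2)\le\Delta(n)\le17600\,n^2$.*

**Sample Complexity.** In orbit recovery one observes independent copies of $gv+\sigma\xi$, where $g$ is uniform on $G$ and $\xi$ is an independent standard Gaussian vector in $V$. Let $N_\sigma(v,\tilde v)$ be the least number of observations needed to test $v$ against $\tilde v$ with both error probabilities at most $1/3$.

**Corollary 5.3.** *As $\sigma\to\infty$, every pair of distinct orbits of band limit $L$ satisfies $N_\sigma(v,\tilde v)=O(\sigma^{8800L})$. For $L\ge4$, some pair satisfies $N_\sigma(v,\tilde v)=\Omega(\sigma^{4L-2})$. The implied constants may depend on the pair.*

## 6 Related Works

Kakarala [18] proves completeness of the bispectrum under a nonsingularity condition on the Fourier coefficients. Results for generic signals are obtained in [3, 14, 15]. These do not address the exceptional inputs that determine $\nu_G(L)$. Bandeira et al. [3] reduce worst-case orbit recovery to the degree of separating invariants. For the circle, Bandeira, Niles-Weed and Rigollet [4] identify the order $2L-1$. Our lower bounds adapt their example with two consecutive frequencies.

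In the atomistic setting, Pozdnyakov et al. [23] exhibit degeneracies at orders two and three, and Domina and Ceriotti [10] study the limits of these descriptors further. Dusson et al. [13] prove completeness as the truncation is removed. Other complete constructions use nonlinearities inside the sum over atoms [21] or products of matrix-valued features [20]. With unlimited angular resolution and unit weights, the question becomes one of combinatorial reconstruction from small subsets [1, 24]. Such results do not apply at a given band limit. Indeed, Lemma E.4 shows that even identical atoms require $\nu L=\Omega(n^2)$ when $L\ge n$.

Jordan's classical bound for binary forms gives generating invariants of degree $O(L^6)$; see [2]. Derksen [9] proves polynomial bounds for general reductive groups. For real orbits, a standard argument gives $O(L^3)$. The Zariski closure of an $SO(3)$-orbit has degree at most $(2L)^3$, so it is cut out by equations of that degree, and one averages their squares over the group.

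Two ingredients of our proof come from earlier work. The reduction to boundedly many components is the Helly argument of Domokos and Szabó [11]. Signature curves of binary forms are due to Olver [22]; see also [5]. Lemma E.2 is a version of his equivalence theorem for systems of real harmonics. We prove the versions that we need. What we add is the recovery of the curve from correlations of linear order, and the recovery of the signs within the same order.

Corollary 3.2 uses the universality criterion of Christmann and Steinwart [8]. We apply it to an injective inner feature map, as Scetbon and Harchaoui [25] do for convolutional kernels.

## 7 Conclusion

The correlation order needed to describe every band-limited signal up to rotation is linear in the band limit. Up to a constant factor, the hardest inputs in space are no harder than two polygons in a plane.

We have not determined the optimal constant. We have also not determined the threshold for unit-weight clouds when $L$ is much larger than $n$. For other compact groups, it would be interesting to know whether the exponent of $L$ is the rank of the group.

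---

# Appendix

Sections A, B and C prove the statements of Sections 3, 4 and 5. Section D states the known results that we use. Section E proves the technical lemmas.

## A Correlation Order and Invariant Kernels

### A.1 Proof of Theorem 3.1

**Upper bound for $SO(3)$.** Let $v\sim_{2200L}\tilde v$. The components of degree zero and the squared norms $\|v_\alpha\|^2$ are correlations. Hence, if $l_\alpha=0$ or $v_\alpha=0$, then $\tilde v_\alpha=v_\alpha$ and every rotation fixes this component. We discard such components.

Any set of one to six remaining components forms a reduced signal, and its correlations are correlations of $v$. Since $2160L+12\le2200L$, Propositions 4.2 and 4.3 give a rotation that aligns this set. Proposition 4.1 then gives a rotation that aligns all components.

**Upper bound for $O(3)$.** Put $k=2200L$ and let $\tau$ be the action of $-\mathrm{Id}$ on $V$. It commutes with rotations. The $SO(3)$-invariants of degree at most $k$ therefore split into those that are even and those that are odd under $\tau$. Let $p_1,\dots,p_r$ be a basis of the odd ones.

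Suppose that $v\sim_{2k}\tilde v$ for $O(3)$. The even invariants agree at $v$ and $\tilde v$, and so do all products $p_ip_j$. Hence $(p_i(\tilde v))_i=\pm(p_i(v))_i$ with a common sign. For $SO(3)$ we thus have $\tilde v\sim_kv$ or $\tilde v\sim_k\tau v$. In both cases $\tilde v\in O(3)v$.

**Lower bound.** Apply Lemma E.4(i) with $a=L-1$ and $b=L$. It gives signals in different $O(3)$-orbits on which all $SO(3)$-invariants of degree less than $2L-1$ agree. This proves the bound for both groups. ∎

### A.2 Proof of Corollary 3.2

Let $\Psi(v)=\int_G(1\oplus gv)^{\otimes\nu}dg$. Then $K_\nu(v,\tilde v)=\langle\Psi(v),\Psi(\tilde v)\rangle$, and $\Psi(v)=\Psi(\tilde v)$ if and only if $v\sim_\nu\tilde v$.

For $\nu\ge4400L$, Theorem 3.1 shows that $\Psi$ is a continuous injection on the compact metric space $\Omega/G$. It is therefore a homeomorphism onto its image, which proves the first statement. Theorem D.3 gives the second.

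For $\nu<2L-1$, scale the pair from the lower bound into the unit ball. Every function of $\Psi$, and every function in the RKHS, takes the same value on the two signals. The distance to one of the two orbits is a continuous invariant function that does not. ∎

## B Signature Analysis of Band-Limited Signals

### B.1 Notations

**Binary forms.** Let $B_m$ be the space of complex homogeneous polynomials of degree $m$ in $(x,y)$. We call $m$ the *weight* of a form and reserve "degree" for its dependence on the signal. The group $SL_2(\mathbb C)$ acts by $\gamma\cdot F=F\circ\gamma^{-1}$. We write $F(z)=F(z,1)$ and count roots on $\mathbb P^1=\mathbb C\cup\{\infty\}$.

By Theorem D.1, each component $v_\alpha$ corresponds to a form $F_\alpha$ of weight $m_\alpha=2l_\alpha$, and rotations correspond to elements of $SU(2)$. A tilde marks quantities computed from $\tilde v$.

For $F\in B_a$ and $H\in B_b$, the Jacobian and the Hessian are
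$$[F,H]=F_xH_y-F_yH_x,\qquad \operatorname{Hess}F=F_{xx}F_{yy}-F_{xy}^2 .$$
Both commute with the action of $SL_2(\mathbb C)$. By Euler's identity, in the coordinate $z$ they read
$$[F,H]=bF'H-aFH',\qquad \operatorname{Hess}F=(a-1)\big(aFF''-(a-1)F'^2\big). \tag{4}$$

**Covariants.** A *covariant* is an $SU(2)$-equivariant polynomial map $\Phi:V\to B_m$. It need not be homogeneous. Products, Jacobians and Hessians of covariants are covariants, as are linear combinations of covariants of equal weight.

Give $B_m$ an $SU(2)$-invariant Hermitian norm. If $\Phi$ has degree at most $k$, then $\|\Phi\|^2$ is an invariant polynomial of degree at most $2k$ on the real space $V$. This gives the *transfer principle*:
$$\text{if }v\sim_{2k}\tilde v\text{ and }\deg\Phi\le k,\text{ then }\quad\Phi(v)=0\iff\Phi(\tilde v)=0. \tag{5}$$

**The signature as a covariant.** Consider the quantities (2). By (4),
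$$f^2Q=\frac{\operatorname{Hess}f}{m^2(m-1)},\qquad f^3T=\frac{[f^2Q,f]}{m},\qquad f^4S=\frac{[f^3T,f]}{m},\qquad F_\alpha f\,\omega_\alpha=\frac{[F_\alpha,f]}{m\,m_\alpha}.$$
The first three are covariants of degree $j=2,3,4$ in $f$ and of weight $j(m-2)$.

Let $v$ be reduced and put $u=\prod_\alpha F_\alpha$. We call $v$ *axial* if $u$ has exactly two distinct roots. These roots are antipodal, and they have equal multiplicity in each $F_\alpha$. After a rotation, every $F_\alpha$ is then a multiple of $(xy)^{l_\alpha}$.

If $v$ is not axial, then one of the $F_\alpha$, or a product of two of them, has at least three distinct roots. We take this form as $f$, and we use the same indices to define $f$ for all other signals. Set
$$P=(P_0,P_1,P_2,\dots)=u f^6\cdot\big(Q^3,\;T^2,\;QS,\;(\omega_\alpha QT)_\alpha\big).$$
The formulas above show that each $P_i$ is a covariant. The $P_i$ have a common weight $D$, and
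$$\deg P_i\le6+6\cdot2=18,\qquad D\le12L+6\cdot4L=36L. \tag{6}$$
The signature (3) is $(P_i/P_0)_{i\ge1}$, so we identify it with the map $s=[P_0:P_1:\cdots]$ from $\mathbb P^1$ to projective space.

The quantities (2) do not change when components change sign. Therefore
$$P\big((\varepsilon_\alpha v_\alpha)_\alpha\big)=\Big(\prod_\alpha\varepsilon_\alpha\Big)P(v). \tag{7}$$
By Lemma E.1, $P_0(v)\ne0$ and $J=P_1/P_0$ is nonconstant. Thus $W:=[P_1,P_0]=DP_0^2J'$ is nonzero at $v$.

We let $\mathcal C$ be the image of $s$, $e$ the degree of $\mathcal C$, and $N$ the degree of the map $s:\mathbb P^1\to\mathcal C$. By Theorem D.2, $e\le D\le 36L$.

### B.2 Proof of Proposition 4.1

Each set $C_\alpha=\{\rho\in SO(3):\rho v_\alpha=\tilde v_\alpha\}$ is a coset of a closed subgroup. Suppose that these sets have empty intersection, and take a minimal subfamily $C_1,\dots,C_h$ with empty intersection. We show that $h\le6$, which contradicts the hypothesis.

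By minimality, $C_1\ne SO(3)$. After translating all the sets, we may assume that $C_1$ is a proper closed subgroup. Such a subgroup either preserves an axis or has order $12$, $24$ or $60$.

In the first case, $C_1$ lies in the union of two cosets $Z_1,Z_2$ of a circle group. In a circle group, finitely many cosets of closed subgroups have a common point as soon as they meet pairwise. Indeed, after a translation the proper ones lie in a finite cyclic group, and the Chinese remainder theorem applies. So for each $i$, the intersection of $Z_i$ with at most two of the $C_j$ is already empty. Together with $C_1$, this gives at most five sets with empty intersection, and $h\le5$.

In the second case, the sets $C_1\cap\dots\cap C_j$ for $1\le j<h$ are nonempty and strictly decreasing. They are cosets of a strictly decreasing chain of subgroups of $C_1$. The order of $C_1$ has at most four prime factors, counted with multiplicity, so the chain has at most five terms. Hence $h\le6$. ∎

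### B.3 Proof of Proposition 4.2

Correlations of order two give $\|\tilde v_\alpha\|=\|v_\alpha\|$ for all $\alpha$. In particular, $\tilde v$ is reduced.

**Axial case.** Take $f=u$ in (2). After a rotation, $f=cz^{m/2}$, and so
$$\eta=\frac1{2z},\qquad Q=-\frac1{4z^2},\qquad T=0 .$$
The covariant $f^3T$ has degree at most $18$. By (5) it also vanishes at $\tilde v$. Lemma E.1 then shows that $\tilde v$ is axial.

After rotating both signals, $F_\alpha$ and $\tilde F_\alpha$ are multiples of $(xy)^{l_\alpha}$. Their ratio is real because both harmonics are real. It is $\pm1$ because the norms agree.

**Non-axial case.** Let $E$ be a homogeneous polynomial of degree $e$ that vanishes on $\mathcal C$. By (6), $E(P)$ is a covariant of degree at most $18e\le648L$. It vanishes at $v$, and so by (5) it vanishes at $\tilde v$. Also by (5), $P_0(\tilde v)\ne0$ and $W(\tilde v)\ne0$.

The signature $\tilde s$ is therefore well defined and nonconstant. By Theorem D.2, the polynomials $E$ cut out $\mathcal C$, so $\tilde s$ takes values in $\mathcal C$. Since $\mathcal C$ is an irreducible curve, $\tilde s$ maps onto it.

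Choose a smooth point of $\mathcal C$ with $P_0\neq0$ that is a regular value of both maps and is not the image of $\infty$ under either. Near any of its preimages, $s$ and $\tilde s$ are biholomorphisms onto a neighborhood in $\mathcal C$. We obtain a local biholomorphism $\psi$ with $\tilde s\circ\psi=s$. Lemma E.2 completes the proof. ∎

### B.4 Proof of Proposition 4.3

**Axial case.** Rotate both signals so that each $F_\alpha$ is a multiple of $(xy)^{l_\alpha}$, and take $f=u$. Let $F$ be either one form $F_\alpha$ with $l_\alpha$ even, or a product $F_\alpha F_\beta$ with $l_\alpha$ and $l_\beta$ odd. Then $F(v)=c\,(xy)^{2j}$ for some $c\ne0$ and $j\le L$.

At $v$ we have $f^2Q=-f^2/(4x^2y^2)$. The covariant
$$F\cdot(f^2Q)^j-c\,(-\tfrac14)^jf^{2j}$$
therefore vanishes at $v$. Its degree is at most $12L+2$, so it vanishes at $\tilde v$. Both $f^2Q$ and $f^2$ are unaffected by sign changes. Hence $F(\tilde v)=F(v)$.

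It follows that $\varepsilon_\alpha=1$ when $l_\alpha$ is even, and that all the signs with $l_\alpha$ odd are equal. The rotation $(x,y)\mapsto(y,-x)$ multiplies $(xy)^l$ by $(-1)^l$. Either this rotation or the identity takes $v$ to $\tilde v$.

**Non-axial case.** Let
$$\Gamma=\{\gamma\in SU(2):\gamma v_\alpha=\pm v_\alpha\text{ for every }\alpha\}.$$
The sign vectors realized by $\Gamma$ form a subgroup $\Sigma$ of the group of all sign vectors. We must show that $\varepsilon\in\Sigma$.

Suppose not. Then some character of the group of sign vectors is trivial on $\Sigma$ and equals $-1$ at $\varepsilon$. Every character is a product of coordinates. So there is a nonempty set $\mathcal A$ of indices for which the covariant $F=\prod_{\alpha\in\mathcal A}F_\alpha$ satisfies
$$\gamma\cdot F(v)=F(v)\ \text{ for all }\gamma\in\Gamma,\qquad F(\tilde v)=-F(v). \tag{8}$$
Its degree is at most six and its weight is $2l$ with $1\le l\le6L$. Evaluating all covariants at $v$, define
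$$R=\frac{F\,W^l}{P_0^{2l}}=D^l\,F\,(J')^l .$$
The numerator and denominator both have weight $2lD$, so $R$ is a rational function on $\mathbb P^1$. We check the two hypotheses of Lemma E.3.

*$R$ is constant on general fibers of $s$.* For $\gamma\in\Gamma$, equivariance and (7) give $\gamma\cdot P(v)=\pm P(v)$. Together with (8), this shows that $R$ is $\Gamma$-invariant.

Now let $z_1,z_2$ lie in a general fiber. As in Section B.3, there is a local biholomorphism $\psi$ with $s\circ\psi=s$ and $\psi(z_1)=z_2$. Lemma E.2, applied with both signals equal to $v$, shows that $\psi$ comes from an element of $\Gamma$. Hence $R(z_1)=R(z_2)$.

*$R$ has degree at most $2leN$.* Write $J=a/b$ with coprime forms $a,b$ of weight $\delta$. By Theorem D.2, $\delta\le eN$. By (4), $J'=[a,b]/(\delta b^2)$. So $R$ is a constant multiple of $F[a,b]^l/b^{2l}$, which is a ratio of forms of weight $2l\delta$.

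Lemma E.3 now gives homogeneous polynomials $A,B$ of degree $e+2l$ such that, at $v$, we have $B(P)\ne0$ and $R=A(P)/B(P)$. Consider
$$\Phi=F\,W^l\,B(P)-P_0^{2l}\,A(P).$$
Both terms have weight $(e+4l)D$, so $\Phi$ is a covariant. It vanishes at $v$, and
$$\deg\Phi\le6+18(e+4l)\le6+18(36L+24L)=1080L+6 .$$
By (5), $\Phi(\tilde v)=0$.

Both terms of $\Phi$ are homogeneous of degree $e+4l$ in $P$. By (7) and (8), the equation $\Phi(\tilde v)=0$ therefore reads
$$-F\,W^lB(P)-P_0^{2l}A(P)=0\qquad\text{at }v .$$
Subtracting this from $\Phi(v)=0$ gives $FW^lB(P)=0$ at $v$. This is a product of nonzero forms, which is a contradiction. ∎

## C Point Clouds and Orbit Recovery

### C.1 Proof of Theorem 5.1

**Upper bound.** For $L\le n$, this is Theorem 3.1. For $L>n$, apply that theorem to the coordinates (1) with $l\le n$. After moving one cloud by an element of $G$, these coordinates agree.

Fix a channel. The difference of the two weighted measures is supported on at most $2n$ points of $S^2$, and it annihilates all polynomials of degree at most $n$. Let $p$ be one of these points. No three points of a sphere are collinear, so the other points can be covered by at most $n$ planes that miss $p$. Integrating the product of the equations of these planes shows that the difference has no mass at $p$.

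The two measures thus agree in every channel. So do all the coordinates (1).

**Lower bound.** If $L\le n$, take $b=\lceil L/2\rceil$ and $a=b-1$ in Lemma E.4(i). The clouds have $a+b\le L\le n$ points, and the order needed to separate them is at least $2ab/L\ge L/2-1$. If $L\ge n$, Lemma E.4(ii) gives the lower bound $n$. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** The moment tensors $\sum_ix_i^{\otimes k}$, for $k\le2n-1$, form a signal of band limit $2n-1$. They determine the multiset of points. Indeed, any one of $2n$ distinct points can be isolated by a product of $2n-1$ affine functions.

By Theorem 3.1, invariants of degree at most $4400(2n-1)$ in these moments separate inequivalent configurations. Their degree in the coordinates is at most $4400(2n-1)^2\le17600n^2$.

**Lower bound.** Let $b=\lceil n/2\rceil$ and $a=b-1$. Place a regular $a$-gon at angle $\phi$ and a regular $b$-gon at angle $\theta$ on the equator. If $n$ is even, add a point at the origin.

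On this family, an invariant polynomial of degree $\Delta$ is a combination of terms $e^{i(j\phi+k\theta)}$ with $|j|+|k|\le\Delta$. Permutation invariance forces $a\mid j$ and $b\mid k$. Rotation invariance forces $j+k=0$. The polynomial is therefore constant on the family unless $\Delta\ge2ab$, and $2ab\ge n(n-2)/2$. By Lemma E.4(i), the family contains inequivalent configurations. ∎

### C.3 Proof of Corollary 5.3

Combine Theorem 3.1 with Theorem D.4. ∎

## D Useful Theorems

**Theorem D.1** (classical; see [16, 22]). *The map*
$$h\mapsto h\big(x^2-y^2,\;i(x^2+y^2),\;-2xy\big)$$
*is an isomorphism from $\mathcal H_l\otimes\mathbb C$ onto $B_{2l}$, equivariant for the double cover $SU(2)\to SO(3)$. If $h\ne0$ is real, the multiset of roots of its form is invariant under the antipodal map $z\mapsto-1/\bar z$.*

For the last statement, replacing $(x,y)$ by $(-\bar y,\bar x)$ sends the displayed vector to minus its complex conjugate.

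**Theorem D.2** (rational curves; Lüroth's theorem and [17]). *Let $s:\mathbb P^1\to\mathbb P^r$, $r\ge2$, be a nonconstant map given by forms of weight $D$. Its image is an irreducible curve $\mathcal C$. Let $e$ be the degree of $\mathcal C$ and $N$ the degree of the map onto $\mathcal C$. Then:*

1. *$eN\le D$, and $s=p\circ t$, where $t$ is a rational function of degree $N$ and $p=[p_0:\dots:p_r]$ is a birational parametrization of $\mathcal C$ by polynomials of degree at most $e$;*
2. *every rational function that is constant on general fibers of $s$ is a rational function of $t$;*
3. *a general linear projection maps $\mathcal C$ birationally onto a plane curve of degree $e$;*
4. *$\mathcal C$ is the common zero set of the homogeneous polynomials of degree $e$ that vanish on it.*

**Theorem D.3** [8]. *Let $\mathcal X$ be a compact metric space and let $\Psi$ be a continuous injection of $\mathcal X$ into a separable Hilbert space. Then the RKHS of $\exp\langle\Psi(x),\Psi(x')\rangle$ is dense in $C(\mathcal X)$.*

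**Theorem D.4** [3, 4]. *Let $v,\tilde v$ lie in distinct orbits of a finite-dimensional orthogonal representation of a compact group. Let $k$ be the least degree of an invariant polynomial that separates them. Then $N_\sigma(v,\tilde v)=\Theta(\sigma^{2k})$ as $\sigma\to\infty$.*

## E Technical Lemmas

### E.1 The signature is nonconstant

**Lemma E.1.** *If a nonzero form $f\in B_m$ has at least three distinct roots, then $Q$ and $T$ are not identically zero and $J=T^2/Q^3$ is nonconstant.*

*Proof.* By covariance, we may move any point under consideration into the finite plane. Let $z_0$ be a root of multiplicity $\mu$, and put $a=\mu/m\in(0,1)$. Near $z_0$,
$$Q=\frac{a^2-a}{(z-z_0)^2}+O\big(|z-z_0|^{-1}\big).$$
So the form $f^2Q$ is nonzero and vanishes at $z_0$ to order exactly $2\mu-2$.

If $f$ has $q$ distinct roots, these account for $2m-2q$ of the $2m-4$ roots of $f^2Q$. Since $q\ge3$, there is a point where $f\ne0$ and $Q$ vanishes to some order $j\ge1$. At that point $T=Q'+4\eta Q$ vanishes to order exactly $j-1$. Hence $J$ has a pole of order $j+2$ there. ∎

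### E.2 The signature determines the signal up to signs

**Lemma E.2.** *Let $v,\tilde v$ be reduced signals with $\|v_\alpha\|=\|\tilde v_\alpha\|$ for all $\alpha$. Assume that $v$ is not axial and that $P_0(\tilde v)\ne0$. Let $\psi$ be a biholomorphism between connected open subsets of $\mathbb C$ with $\tilde s\circ\psi=s$. Then $\psi$ is the Möbius map of some $\gamma\in SU(2)$, and $\tilde v_\alpha=\pm\gamma v_\alpha$ for every $\alpha$.*

*Proof.* Put $\vartheta=T/Q$. From (2) and (3),
$$J'=\vartheta\,(2M-3J),\qquad Q=\frac{\vartheta^2}{J},\qquad \omega_\alpha=\frac{I_\alpha\vartheta}{J},\qquad 4\eta=\vartheta-\frac{Q'}{Q}.$$
The same identities hold with tildes. By Lemma E.1, $J=\tilde J\circ\psi$ is nonconstant, so $2M-3J$ is not identically zero.

Let $\beta=\psi''/(2\psi')$. Applying the chain rule to the four identities in turn gives
$$\vartheta=\psi'\,(\tilde\vartheta\circ\psi),\qquad Q=\psi'^2\,(\tilde Q\circ\psi),\qquad \omega_\alpha=\psi'\,(\tilde\omega_\alpha\circ\psi),\qquad \eta=\psi'\,(\tilde\eta\circ\psi)-\beta. \tag{9}$$
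Substituting the last equation into $Q=\eta'+\eta^2$ gives
$$Q=\psi'^2\,(\tilde Q\circ\psi)+\beta^2-\beta' .$$
Comparing with (9), we find $\beta'=\beta^2$.

A local branch of $(\psi')^{-1/2}$ has second derivative $(\beta^2-\beta')(\psi')^{-1/2}=0$. So $\psi'=(cz+d)^{-2}$ for some $c,d$. Therefore $\psi(z)=(az+b)/(cz+d)$ for a matrix $\gamma\in SL_2(\mathbb C)$.

Adding the last two equations of (9) yields
$$\frac{F_\alpha'}{m_\alpha F_\alpha}=\frac{(\tilde F_\alpha\circ\psi)'}{m_\alpha\,(\tilde F_\alpha\circ\psi)}+\frac{c}{cz+d}.$$
Thus $F_\alpha(z)$ is a constant multiple of $(cz+d)^{m_\alpha}\tilde F_\alpha(\psi(z))$. In other words, $\tilde F_\alpha=c_\alpha\,\gamma\cdot F_\alpha$ with $c_\alpha\ne0$.

It remains to show that $\gamma\in SU(2)$. By the singular value decomposition, $\psi$ is a dilation $z\mapsto\kappa z$ with $\kappa\ge1$, composed on each side with a map from $SU(2)$. It sends the root multiset of $f$ to that of $\tilde f$. Both multisets are antipodally symmetric, and $SU(2)$ preserves this property.

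The height function $(|z|^2-1)/(|z|^2+1)$ sums to zero over any antipodally symmetric multiset. If $\kappa>1$, the dilation strictly increases the height of every point other than $0$ and $\infty$. This is impossible, because $f$ has at least three distinct roots. Hence $\kappa=1$ and $\gamma\in SU(2)$.

Finally, $\tilde v_\alpha=c_\alpha\gamma v_\alpha$ relates two nonzero real harmonics of equal norm. So $c_\alpha=\pm1$. ∎

### E.3 Rational functions on the signature curve

**Lemma E.3.** *Let $s=[P_0:\dots:P_r]$, $e$ and $N$ be as in Theorem D.2, and let $j\ge0$ be an integer. Let $R$ be a rational function of degree at most $jeN$ that is constant on general fibers of $s$. Then $R=A(P)/B(P)$ for homogeneous polynomials $A,B$ of degree $e+j$ with $B(P)\ne0$.*

*Proof.* Write $s=p\circ t$ as in Theorem D.2. Degrees multiply under composition, so $R=a(t)/b(t)$ for polynomials $a,b$ of degree at most $je$.

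Put $k=e+j$. Let $E_k$ be the span of all products of $k$ of the polynomials $p_i$. It is a subspace of the space $\mathbb C[t]_{\le ke}$ of polynomials of degree at most $ke$.

Three general linear combinations of the $p_i$ parametrize an irreducible plane curve of degree $e$. The ternary forms of degree $k$ that vanish on this curve are the multiples of its equation. Hence
$$\dim E_k\ge\binom{k+2}{2}-\binom{k-e+2}{2}=ke+1-\frac{(e-1)(e-2)}2 .$$
So $E_k$ has codimension at most $(e-1)(e-2)/2$ in $\mathbb C[t]_{\le ke}$.

For $c\in\mathbb C[t]_{\le e^2}$, both $ca$ and $cb$ have degree at most $ke$. Requiring that both lie in $E_k$ imposes at most $(e-1)(e-2)<e^2+1$ linear conditions on $c$. A nonzero solution therefore exists. Write $ca=A(p)$ and $cb=B(p)$. Since $P$ is proportional to $p\circ t$, we obtain $B(P)\ne0$ and $R=A(P)/B(P)$. ∎

### E.4 Clouds with equal correlations

**Lemma E.4.** *Consider the following one-channel clouds on the equator, and let $v(\theta)$ be their signal (1) at band limit $L$.*

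*(i) For coprime integers $3\le a<b\le L$, place unit weights at the longitudes $2\pi j/a$ and $\theta+2\pi j/b$. Set*
$$\nu_0=\frac{b}{\lfloor L/a\rfloor}+\frac{a}{\lfloor L/b\rfloor}\ \ge\ \frac{2ab}{L}.$$

*(ii) For $4\le n\le L$, place the weight $2+\cos(\phi_j+\theta)$ at each longitude $\phi_j=2\pi j/n$. Set $\nu_0=n$.*

*In both cases, every $SO(3)$-invariant polynomial of degree less than $\nu_0$ is constant along $\theta\mapsto v(\theta)$. Each $O(3)$-orbit contains $v(\theta)$ for only finitely many $\theta$ modulo $2\pi$.*

*Proof.* On the equator, $Y_l^m=\kappa_{lm}e^{im\phi}$, where $\kappa_{ll}\ne0$, $\kappa_{20}\ne0$ and $\kappa_{2,\pm1}=0$. Thus $A_{lm}=\kappa_{lm}c_m$, where in case (i)
$$c_m=a\,\mathbf 1_{a\mid m}+b\,e^{im\theta}\,\mathbf 1_{b\mid m},$$
and in case (ii), with congruences modulo $n$,
$$c_m=2n\,\mathbf 1_{m\equiv0}+\tfrac n2\,e^{i\theta}\,\mathbf 1_{m\equiv-1}+\tfrac n2\,e^{-i\theta}\,\mathbf 1_{m\equiv1}.$$
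Invariance under rotations about the vertical axis shows that an invariant polynomial is a combination of monomials $\prod_tA_{l_tm_t}$ with $\sum_tm_t=0$. Expand such a monomial, and consider a term proportional to $e^{ik\theta}$ with $k\ne0$.

In case (i), the frequencies taken from the second polygon sum to $k$, and those taken from the first sum to $-k$. Hence $ab\mid k$. Each frequency from the first polygon has absolute value at most $a\lfloor L/a\rfloor$, and each from the second at most $b\lfloor L/b\rfloor$. So there are at least $\nu_0$ factors.

In case (ii), the condition $\sum_tm_t=0$ gives $n\mid k$. Each factor contributes at most one to $|k|$, so there are at least $n$ factors. This proves the first assertion.

For the second assertion, note that in both cases the component of degree two is a nonzero multiple of $Y_2^0$. An element of $O(3)$ that takes $v(\theta_0)$ to $v(\theta)$ must therefore preserve the vertical axis. It acts on the equator by $\phi\mapsto\pm\phi+t$ for some angle $t$.

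In case (i), the coefficients $A_{aa}$ and $A_{bb}$ give $e^{iat}=1$ and $e^{ib\theta}=e^{ib(t\pm\theta_0)}$. In case (ii), the coefficients $A_{nn}$ and $A_{11}$ give $e^{int}=1$ and $e^{i\theta}=e^{i(\pm\theta_0-t)}$. For fixed $\theta_0$, each system has finitely many solutions $\theta$ modulo $2\pi$. ∎
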